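# A Short Proof of the Criterion for Reading Dependencies from Polytrees

Claude

*Autonomous unpublished manuscript*

## Abstract

Peña's graphical criterion identifies the dependencies that can be derived from a polytree that is a minimal directed independence map of a graphoid with composition and weak transitivity. We give a simpler proof of its soundness and completeness, under the original hypotheses. Soundness reduces to paths with one or two edges. Completeness follows from two short lemmas on paths, one of which handles five inference rules at once.

## 1 INTRODUCTION

Separation in a minimal directed independence map $G$ guarantees independence, but an open path need not guarantee dependence. When $G$ is a polytree and the model is a graphoid with composition and weak transitivity, [Peña, 2007, Theorems 4 and 5] determines exactly which dependencies can be derived from the minimality of $G$. They are those witnessed by an open path on which every collider has a unique first descendant in the conditioning set.

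The original proof is the only one we know of. It establishes soundness by a derivation of 36 numbered steps, with one induction on the length of the path and another on the number of unconditioned colliders. It establishes completeness with five separate path arguments for the seven nontrivial inference rules.

We simplify both halves. For soundness, we begin by cutting the path at all its non-colliders. Only two shapes remain, and conditioned and unconditioned colliders become a single case. For completeness, we construct a path that is a witness for a whole interval of conditioning sets. This settles five rules together, and inspecting a single node settles the other two. The argument also repairs two cases in which the original proof selects a path that is not a witness.

Sections 2 and 3 fix the definitions, and Section 4 contains the proof. Section 5 compares it with earlier work and credits the ideas it borrows.

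## 2 PRELIMINARIES

Graphs and independence models are over a finite set $\mathbf U$. Juxtaposition stands for union, and a node is identified with its singleton. The sets in any independence or separation statement are pairwise disjoint. An independence model $p$ is a set of statements $\mathbf X\perp\mathbf Y|\mathbf Z$. It is a *graphoid* if it obeys the following properties [Pearl, 1988].

- Symmetry: $\mathbf X\perp\mathbf Y|\mathbf Z\Rightarrow\mathbf Y\perp\mathbf X|\mathbf Z$.
- Decomposition: $\mathbf X\perp\mathbf{YW}|\mathbf Z\Rightarrow\mathbf X\perp\mathbf Y|\mathbf Z$.
- Weak union: $\mathbf X\perp\mathbf{YW}|\mathbf Z\Rightarrow\mathbf X\perp\mathbf Y|\mathbf{ZW}$.
- Contraction: $\mathbf X\perp\mathbf Y|\mathbf{ZW}\wedge\mathbf X\perp\mathbf W|\mathbf Z\Rightarrow\mathbf X\perp\mathbf{YW}|\mathbf Z$.
- Intersection: $\mathbf X\perp\mathbf Y|\mathbf{ZW}\wedge\mathbf X\perp\mathbf W|\mathbf{ZY}\Rightarrow\mathbf X\perp\mathbf{YW}|\mathbf Z$.

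Paths have no repeated nodes and, unless called directed, may traverse edges in either direction. A *polytree* is a directed acyclic graph, possibly disconnected, in which any two nodes $A$ and $B$ are joined by at most one path, written $A:B$. We write $Pa(C)$ for the parents of $C$ and $De(C)$ for its descendants. Directed paths may have length zero, so $C\in De(C)$.

An interior node of a path is a *collider* (or head-to-head node) if both of its edges in the path point to it, and a *non-collider* otherwise. A path whose ends are outside $\mathbf Z$ is *$\mathbf Z$-open* if no non-collider is in $\mathbf Z$ and every collider has a descendant in $\mathbf Z$. We write $sep(\mathbf X,\mathbf Y|\mathbf Z)$ if no $\mathbf Z$-open path joins $\mathbf X$ to $\mathbf Y$. This holds vacuously if $\mathbf X$ or $\mathbf Y$ is empty. We use one elementary fact.

**(F)** *If a $\mathbf Z$-open path, read from one end, enters $Q$ along an edge $P\to Q$, and $Q$ has no descendant in $\mathbf Z$, then the path ends in $De(Q)$.*

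Indeed, if the rest of the path were not directed, the first collider from $Q$ onward would be a descendant of $Q$ with a descendant in $\mathbf Z$.

A directed acyclic graph $G$ is a *minimal directed independence (MDI) map* of $p$ if $sep(\mathbf X,\mathbf Y|\mathbf Z)$ always implies $\mathbf X\perp\mathbf Y|\mathbf Z$, and deleting any edge destroys this property. Fix an ordering of $\mathbf U$ in which parents precede their children, and let $Pre(B)$ be the set of nodes before $B$. Then

$$sep(B,\;Pre(B)\setminus Pa(B)\,|\,Pa(B)).\tag{1}$$

To see this, take a path from $B$ to $Pre(B)\setminus Pa(B)$. If it goes first to a parent, that parent is a non-collider in $Pa(B)$. If it goes first to a child and is $Pa(B)$-open, then by (F) it ends in $De(B)$, which is disjoint from $Pre(B)$.

## 3 CWT GRAPHOIDS

Following [Peña, 2007], a *CWT graphoid* is a graphoid with two further properties.

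- Composition: $\mathbf X\perp\mathbf Y|\mathbf Z\wedge\mathbf X\perp\mathbf W|\mathbf Z\Rightarrow\mathbf X\perp\mathbf{YW}|\mathbf Z$.
- Weak transitivity: $\mathbf X\perp\mathbf Y|\mathbf Z\wedge\mathbf X\perp\mathbf Y|\mathbf ZV\Rightarrow\mathbf X\perp V|\mathbf Z\vee V\perp\mathbf Y|\mathbf Z$, for a single node $V\notin\mathbf{XYZ}$.

Regular Gaussian distributions are examples [Studený, 2005]. Nothing below requires $p$ to come from a probability distribution.

## 4 READING DEPENDENCIES

Throughout this section, $G$ is a polytree and an MDI map of a CWT graphoid $p$. We first recall the closure defined in [Peña, 2007], writing $\mathbf X\sim\mathbf Y|\mathbf Z$ when it contains the dependence $\mathbf X\not\perp\mathbf Y|\mathbf Z$. The *CWT graphoid closure* is the smallest set of statements that contains the *dependence base*

$$B\sim(Pre(B)\setminus Pa(B))A\;|\;Pa(B)\setminus A\qquad\text{for every edge }A\to B,\tag{2}$$

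and obeys the following nine rules.

- *Symmetry:* $\mathbf Y\sim\mathbf X|\mathbf Z$ gives $\mathbf X\sim\mathbf Y|\mathbf Z$.
- *Decomposition:* $\mathbf X\sim\mathbf Y|\mathbf Z$ gives $\mathbf X\sim\mathbf{YW}|\mathbf Z$.
- *Weak union:* $\mathbf X\sim\mathbf Y|\mathbf{ZW}$ gives $\mathbf X\sim\mathbf{YW}|\mathbf Z$.
- *Contraction1* and *intersection:* $\mathbf X\sim\mathbf{YW}|\mathbf Z$ and $sep(\mathbf X,\mathbf Y|\mathbf{ZW})$ give $\mathbf X\sim\mathbf W|\mathbf Z$ and $\mathbf X\sim\mathbf W|\mathbf{ZY}$, respectively.
- *Composition* and *contraction2:* $\mathbf X\sim\mathbf{YW}|\mathbf Z$ and $sep(\mathbf X,\mathbf W|\mathbf Z)$ give $\mathbf X\sim\mathbf Y|\mathbf Z$ and $\mathbf X\sim\mathbf Y|\mathbf{ZW}$, respectively.
- *Weak transitivity1:* $\mathbf X\sim V|\mathbf Z$, $V\sim\mathbf Y|\mathbf Z$ and $sep(\mathbf X,\mathbf Y|\mathbf Z)$ give $\mathbf X\sim\mathbf Y|\mathbf ZV$.
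- *Weak transitivity2:* $\mathbf X\sim V|\mathbf Z$, $V\sim\mathbf Y|\mathbf Z$ and $sep(\mathbf X,\mathbf Y|\mathbf ZV)$ give $\mathbf X\sim\mathbf Y|\mathbf Z$.

Every member of the closure is a dependence in $p$. For (2), this is the standard fact that, in an MDI map of a graphoid, no proper subset of $Pa(B)$ renders $B$ independent of its remaining predecessors [Pearl, 1988]. The rules are contrapositives of the CWT graphoid properties, with $sep$ supplying the independencies.

To state the criterion, let $First_{\mathbf Z}(C)$ be the set of nodes at which directed paths starting at $C$ meet $\mathbf Z$ for the first time. In particular, $First_{\mathbf Z}(C)=\{C\}$ if $C\in\mathbf Z$.

**Definition 1** *A path whose ends are outside $\mathbf Z$ is $\mathbf Z$-tight if no non-collider is in $\mathbf Z$ and $|First_{\mathbf Z}(C)|=1$ for every collider $C$. We write $dep(\mathbf X,\mathbf Y|\mathbf Z)$ if some $\mathbf Z$-tight path joins $\mathbf X$ to $\mathbf Y$.*

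This restates Definition 1 of [Peña, 2007]: since paths in $G$ are unique, $First_{\mathbf Z}(C)$ consists of the members of $\mathbf Z\cap De(C)$ that descend from no other member. A tight path is open, so $dep$ and $sep$ never hold for the same triple.

We begin with soundness.

**Theorem 1** *If $dep(\mathbf X,\mathbf Y|\mathbf Z)$, then $\mathbf X\sim\mathbf Y|\mathbf Z$.*

**Proof:** We use symmetry without mention, together with two derived rules.

**(E)** If $A\sim B|\mathbf T$, and either $sep(A,\mathbf W|\mathbf T)$ or $sep(A,\mathbf W|\mathbf TB)$, then $A\sim B|\mathbf{TW}$.

**(J)** If $A\sim V|\mathbf T$ and $V\sim B|\mathbf T$, where $V$ is a non-collider of $A:B$, then $A\sim B|\mathbf T$.

The enlarging rule (E) is decomposition followed by contraction2 or intersection. The joining rule (J) is weak transitivity2, since $sep(A,B|\mathbf TV)$.

By decomposition, it suffices to show $A\sim B|\mathbf Z$ for every $\mathbf Z$-tight path $A:B$. Cut the path at all its non-colliders. The pieces are $\mathbf Z$-tight, and (J) joins their dependencies one after another, so we need only treat a single piece. Two colliders cannot be consecutive. Hence a piece is either an edge or has the form $A\to C\leftarrow B$.

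*The piece $A\to B$.* Contraction1 applied to (2) and (1) gives $A\sim B|Pa(B)\setminus A$. Since $sep(A,Pa(B)\setminus A|\emptyset)$, weak union and composition give $A\sim B|\emptyset$.

Now sort the nodes $V\in\mathbf Z$ by the first edge of $B:V$.

- $\mathbf Z_1$ contains those for which this edge comes from a parent other than $A$, and those with no path to $B$. Here $B$ is a collider of $A:V$ whenever that path exists, so $sep(A,\mathbf Z_1|\emptyset)$.
- $\mathbf Z_2$ contains those for which it goes to a child of $B$. Here $B$ is a non-collider of $A:V$, so $sep(A,\mathbf Z_2|\mathbf Z_1B)$.
- $\mathbf Z_3$ contains those for which it is the edge $A\to B$. Here $A$ is a non-collider of $B:V$, so $sep(B,\mathbf Z_3|\mathbf Z_1\mathbf Z_2A)$.

Adding these sets in order by (E) gives $A\sim B|\mathbf Z$. This works for every conditioning set that omits $A$ and $B$.

*The piece $A\to C\leftarrow B$.* Let $First_{\mathbf Z}(C)=\{D\}$, where possibly $D=C$, and put $\mathbf T=\mathbf Z\setminus De(C)$. The paths $A:D$ and $B:D$ are directed and avoid $\mathbf T$. So the edge case and (J) give $A\sim D|\mathbf T$ and $D\sim B|\mathbf T$. Since $C$ has no descendant in $\mathbf T$, we have $sep(A,B|\mathbf T)$, and weak transitivity1 gives $A\sim B|\mathbf TD$.

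The path from $A$ to any node of $\mathbf Z\setminus(\mathbf TD)$ is directed and passes through $D$. Hence $sep(A,\mathbf Z\setminus(\mathbf TD)|\mathbf TD)$, and (E) gives $A\sim B|\mathbf Z$. $\square$

Completeness rests on two lemmas. The first turns a witness for one conditioning set into a witness for an interval of them.

**Lemma 1** *Let $A$, $\mathbf S$ and $\mathbf Z$ be disjoint. Suppose that $A:B$ is $\mathbf T$-tight, where $B\in\mathbf S$ and $\mathbf Z\subseteq\mathbf T\subseteq(\mathbf{ZS})\setminus B$. Then there is $B'\in\mathbf S$ such that $A:B'$ is $\mathbf T'$-tight for every $\mathbf T'$ with $\mathbf Z\subseteq\mathbf T'\subseteq(\mathbf{ZS})\setminus B'$.*

**Proof:** Say that a node *reaches* $\mathbf S$ if some directed path from it to $\mathbf S$ has no node in $\mathbf Z$. Every node of $\mathbf S$ does, including $B$. Follow $A:B$ from $A$ to the first node $M$ that reaches $\mathbf S$. Then follow such a directed path from $M$ to its first node $B'$ in $\mathbf S$. All nodes of the second part reach $\mathbf S$ and no node before $M$ does. So no node is repeated, and we have traced $A:B'$.

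The interior nodes of $A:B'$ from $M$ onward are non-colliders outside $\mathbf{ZS}$. An interior node $C$ before $M$ has the same two edges as in $A:B$, and it does not reach $\mathbf S$. If $C$ is a non-collider, it is therefore outside both $\mathbf Z$ and $\mathbf S$. If $C$ is a collider, every directed path from $C$ to $\mathbf S$ meets $\mathbf Z$ first. Thus

$$First_{\mathbf T'}(C)=First_{\mathbf Z}(C)=First_{\mathbf T}(C),$$

which is a singleton. $\square$

The second lemma combines two witnesses with a common end.

**Lemma 2** *Let $A$, $B$ and $V$ be distinct, and let $A:V$ and $B:V$ be $\mathbf Z$-tight. Then $A:B$ is (a) $\mathbf Z$-tight, or (b) $\mathbf ZV$-tight, or (c) both $\mathbf Z$-open and $\mathbf ZV$-open.*

**Proof:** Let $M$ be the node of $A:B$ nearest to $V$. An interior node $C\ne M$ of $A:B$ is also interior to $A:V$ or $B:V$, with the same two edges. In particular, $C\ne V$. If $C$ is a collider, then $V\notin De(C)$, because $C:V$ starts along $A:B$ and so goes first to a parent of $C$. Thus $C$ meets the requirements for both $\mathbf Z$-tightness and $\mathbf ZV$-tightness, and only $M$ is left to inspect. If $M$ is an end of $A:B$, then (a) holds. Otherwise there are three possibilities.

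- $M$ is a non-collider. One of its edges in $A:B$ points away from it, so either $M=V$ or $M$ is a non-collider of $A:V$ or $B:V$. Hence $M\notin\mathbf Z$, and (a) holds.
- $M$ is a collider with no descendant in $\mathbf Z$. Applying (F) to $A:V$ gives $V\in De(M)$. Hence $First_{\mathbf ZV}(M)=\{V\}$, and (b) holds.
- $M$ is a collider with a descendant in $\mathbf Z$. Then (c) holds. $\square$

**Theorem 2** *If $\mathbf X\sim\mathbf Y|\mathbf Z$, then $dep(\mathbf X,\mathbf Y|\mathbf Z)$.*

**Proof:** We show that $dep$ contains the base and obeys the nine rules. The edge $A\to B$ witnesses (2). Symmetry and decomposition are immediate from Definition 1.

Weak union, contraction1, intersection, composition and contraction2 each have $dep(\mathbf X,\mathbf Y|\mathbf{ZW})$ or $dep(\mathbf X,\mathbf{YW}|\mathbf Z)$ as a premise. In either case, Lemma 1 applies with $\mathbf S=\mathbf{YW}$. According as $B'\in\mathbf Y$ or $B'\in\mathbf W$, it gives

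$$dep(\mathbf X,\mathbf Y|\mathbf Z)\quad\text{and}\quad dep(\mathbf X,\mathbf Y|\mathbf{ZW}),\tag{3}$$

or

$$dep(\mathbf X,\mathbf W|\mathbf Z)\quad\text{and}\quad dep(\mathbf X,\mathbf W|\mathbf{ZY}).\tag{4}$$

Both alternatives imply $dep(\mathbf X,\mathbf{YW}|\mathbf Z)$, which proves weak union. The premise $sep(\mathbf X,\mathbf Y|\mathbf{ZW})$ excludes (3) and leaves (4), which proves contraction1 and intersection. The premise $sep(\mathbf X,\mathbf W|\mathbf Z)$ excludes (4) and leaves (3), which proves composition and contraction2.

For weak transitivity, apply Lemma 2 to witnesses of $dep(\mathbf X,V|\mathbf Z)$ and $dep(V,\mathbf Y|\mathbf Z)$. The premise $sep(\mathbf X,\mathbf Y|\mathbf Z)$ leaves only (b), so $dep(\mathbf X,\mathbf Y|\mathbf ZV)$. The premise $sep(\mathbf X,\mathbf Y|\mathbf ZV)$ leaves only (a), so $dep(\mathbf X,\mathbf Y|\mathbf Z)$. $\square$

The faithfulness result [Peña, 2007, Theorem 6] follows as it does there.

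**Corollary 1** *If no node of $G$ has more than one parent, then $\mathbf X\perp\mathbf Y|\mathbf Z$ holds in $p$ exactly when $sep(\mathbf X,\mathbf Y|\mathbf Z)$.*

**Proof:** Separation implies independence because $G$ is an MDI map. Conversely, there are no colliders, so every open path is tight and Theorem 1 applies. $\square$

## 5 DISCUSSION

Theorems 1 and 2 are Theorems 4 and 5 of [Peña, 2007], with the same hypotheses, base and rules. As in that paper, completeness refers to derivability by those rules. The criterion and the theorems are Peña's, as is the plan of proving completeness by showing that $dep$ obeys the rules.

Several ingredients of our proof come from earlier work. The edge case condenses steps (1)–(18) of [Peña, 2007], and the collider case specializes steps (30)–(36) to a path with two edges. Weak transitivity is applied along directed paths, then below colliders, and then at non-colliders in [Meek, 1995, Lemmas 10 and 11]. That argument concerns a graph pruned to one open path with one directed path below each collider. Paths in undirected trees are split similarly in [Becker et al., 2000]. Diverting an open path down a directed path is a standard way to prove weak union for separation, as in [Sadeghi & Lauritzen, 2014, Theorem 1]. Connections that persist over an interval of conditioning sets appear in [Kočka et al., 2001].

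Our contribution is to reduce soundness to the two kinds of pieces at the outset, and to replace the rule-by-rule completeness argument by Lemmas 1 and 2. The key point in Lemma 1 is that leaving the path at the earliest opportunity keeps the set $First(C)$ of every remaining collider constant over the whole interval.

Such a choice of path is needed. Consider the polytree with edges $A\to C\leftarrow B$, $C\to D$ and $C\to E\to F$.

- For weak union, take $\mathbf X=A$, $\mathbf Y=B$, $\mathbf W=C$ and $\mathbf Z=DE$. The path $A:B$ is $\mathbf{ZW}$-tight, and the original proof keeps it because $C$ has a descendant in $\mathbf Z$. It is not $\mathbf Z$-tight, since $First_{\mathbf Z}(C)=\{D,E\}$. Lemma 1 returns $A:C$.
- For intersection, take $\mathbf X=A$, $\mathbf Y=F$, $\mathbf W=BE$ and $\mathbf Z=D$. The path $A:B$ is $\mathbf Z$-tight and $sep(\mathbf X,\mathbf Y|\mathbf{ZW})$ holds. The original proof keeps $A:B$ because $B$ is its first node in $\mathbf W$. It is not $\mathbf{ZY}$-tight, since $First_{\mathbf{ZY}}(C)=\{D,F\}$. Lemma 1 returns $A:E$.

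Related criteria are known for undirected independence maps [Peña et al., 2009], for covariance graphs [Peña, 2013], and for polytrees without composition [Peña, 2010]. They concern different closures. For the last of these we rely on the description in [Peña, 2013], and we have not compared its proofs with ours.
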